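# Reweighting the Fisher Matrix Makes Modified Natural Gradient Descent Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified natural gradient descent trains a network along a chosen subset of the eigendirections of its Fisher matrix. We determine how far this can reduce the generalization error of an infinitely wide ReLU network of any depth, with inputs on a closed manifold of any dimension $d$. We prove that a random, label-free reweighting of the samples in the Fisher matrix makes its eigenfunctions Anderson localized at every scale. A greedy choice of directions then attains the minimax rate, up to logarithms, over bounded Besov balls of every smoothness $0<\beta\le d+1$. The method does not know $\beta$, and the guarantee holds under bounded covariate shift. Every estimator that is linear in the labels is polynomially worse. For $\beta\ge d/2$, so is an oracle choice among the leading directions of the ordinary Fisher matrix. The spatial adaptivity usually credited to feature learning is therefore available in the lazy regime, by modifying training directions.

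## 1 Introduction

Gradient descent on a very wide network is a kernel method [1], and its prediction is linear in the labels. Linear estimators cannot adapt their resolution to a target that is smooth in some places and irregular in others [2]. This is one of the main theoretical arguments for the need to learn features [3, 4, 5].

Yu, Lu and Chen [6] proposed a method that keeps the features fixed but is not linear in the labels. Their Modified natural gradient descent (Modified NGD) decides, for each eigendirection of the Fisher matrix, whether to train along it. They decomposed the resulting generalization error. In experiments, their criterion performed better than cutting the smallest eigenvalues. Their analysis gives no rate, and so leaves open how much a choice of directions can gain.

We show that it can close the whole gap between kernel methods and the minimax rate, provided that the Fisher matrix is averaged with suitable weights. The eigenfunctions of the ordinary Fisher matrix are too spread out to describe a local irregularity with few directions. With random weights that decay polynomially along a coarse-to-fine ordering of the inputs, the eigenfunctions localize (Theorem 1). A greedy criterion is then minimax optimal up to logarithms (Theorem 2). Lower bounds show the role of both the label-dependent criterion and the reweighting (Theorem 3). The network, its kernel and the training loss are unchanged throughout.

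## 2 Related Work

Most theory on modifying the spectrum concerns filters, which multiply each direction by a function of its eigenvalue. Velikanov et al. [7] study optimal filters for power-law problems. Kim et al. [8] prove that cutting small eigenvalues dominates all monotone filters under Gaussian design. Optimal filters in proportional dimension are studied in [9, 10]. Geifman et al. [11] modify the spectrum of the neural tangent kernel (NTK) to control the training dynamics, and Huang et al. [12] give rates for spectral algorithms with learned kernels. None of these results gives spatial adaptivity for a fixed NTK.

Spatial adaptivity is classical for wavelet thresholding [2]. For networks, it has been proved for minimizers of constrained or penalized empirical risks in which the features are learned [3, 4, 5]; see also [13]. On the kernel side, the closest ideas are nonlinear approximation by kernel translates [14] and thresholding of operator-adapted wavelets [15]. Those works construct their local functions directly. Modified NGD is restricted to the exact eigenvectors of one Fisher matrix. Nearly equal eigenvalues can mix distant regions, and this mixing is what we have to control.

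Our proof draws on three existing ideas. The first is the screening effect for kernel interpolation, with the associated farthest-point ordering [16, 17]. Those decay theorems concern local differential operators. The inverse of the NTK is nonlocal, and we treat it with commutators. The second is the fractional moment method of Aizenman and Molchanov [18], in its self-avoiding walk form and combined with spectral averaging [19]. We show that the Fisher eigenproblem becomes a strongly disordered model after a separate change of variables at each scale. The third is the analysis of greedy selection by Barron et al. [20], together with penalized model selection [21].

## 3 Preliminaries

### 3.1 Problem Setup

Let $\mathcal M\subset\mathbb R^{d_0}$ be a compact connected smooth submanifold without boundary, of dimension $d\ge1$. The sphere is an example. Lebesgue norms $\|\cdot\|_r$ and Sobolev spaces $H^r$ refer to normalized volume. We observe
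$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
and write $\langle u,v\rangle_n=\frac1n\sum_iu(x_i)v(x_i)$.

Let $\Delta_0,\Delta_1,\dots$ be a smooth Littlewood–Paley decomposition for the Laplacian on $\mathcal M$, with $\Delta_l$ at frequency $2^l$. The target class is
$$\mathcal F_\beta=\{f:\ |f|\le1,\ \ \|\Delta_lf\|_1\le2^{-l\beta}\text{ for all }l\}.$$
This is the bounded part of a ball in $B^\beta_{1,\infty}$. Up to scaling, it contains the bounded part of every ball in $B^\beta_{p,q}$ with $p\ge1$. For $\beta=1$ it contains bounded functions of bounded variation, including indicators of smooth regions.

The NTK of a fully connected ReLU network with bias scale $b>0$ is given by the following recursion [1]. Start from $K_1=\Sigma_1=x^\top x'+b^2$. Put $a_l(x)=\Sigma_l(x,x)^{1/2}$, define $\theta_l$ by $\Sigma_l(x,x')=a_l(x)a_l(x')\cos\theta_l$, and set
$$\Sigma_{l+1}=\frac{a_l(x)a_l(x')}{\pi}\big(\sin\theta_l+(\pi-\theta_l)\cos\theta_l\big)+b^2,\qquad K_{l+1}=\Sigma_{l+1}+\Big(1-\frac{\theta_l}\pi\Big)K_l .$$
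Fix any depth $l\ge2$ and let $K=K_l$. We write $\mathcal H$ for its reproducing kernel Hilbert space on $\mathcal M$, and $K_z=K(\cdot,z)$. Norms and inner products without a subscript are those of $\mathcal H$.

### 3.2 Modified Natural Gradient Descent

Let $\mathbf J(x)$ be the Jacobian of the network. Given distinct inputs $z_1,\dots,z_N$ from the training set and weights $w_t>0$, consider the Fisher matrix $\sum_tw_t\mathbf J(z_t)^\top\mathbf J(z_t)$. In function space it is the operator
$$Fu=\sum_{t=1}^Nw_t\,u(z_t)K_{z_t}.$$
Denote its positive eigenvalues by $\lambda_1\ge\dots\ge\lambda_N$. The corresponding eigenfunctions $e_1,\dots,e_N$, orthonormal in $\mathcal H$, are the *training directions*.

For $S\subset\{1,\dots,N\}$, Modified NGD sets the eigenvalues of the inverse Fisher matrix outside $S$ to zero. For the unweighted loss $\frac12\|u-y\|_n^2$, the dynamics is
$$\partial_\tau u_\tau=-\sum_{j\in S}\lambda_j^{-1}\langle u_\tau-y,e_j\rangle_n\,e_j,\qquad u_0=0.$$
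It converges to the least squares fit $f_S$ in $\operatorname{span}\{e_j:j\in S\}$. The Fisher matrix of [6] uses all $n$ inputs with equal weights.

### 3.3 The Weights and the Criterion

Put $B=\lceil\log^2n\rceil$ and $N=\lfloor n/B\rfloor$, and fix a constant $\alpha\ge6$.

**Weights.** Let $z_1=x_1$. For $2\le t\le N$, let $z_t$ be the point among $x_1,\dots,x_{tB}$ that is farthest from $\{z_1,\dots,z_{t-1}\}$. Draw independent variables $U_t$, uniform on $[0,1]$, and set
$$w_t=(t\,e^{U_t})^{-\alpha}.$$

**Criterion.** For each $t\le N$, start from $S=\{1,\dots,t\}$. Then, $t$ times in succession, add to $S$ an index that maximizes
$$\frac{|\langle y-f_S,e_j\rangle_n|}{\|e_j\|_n}.$$
Call the resulting set $S_t$. With $\sigma^2$ the noise variance, output $\hat f=f_{S_{\hat t}}$, where $\hat t$ minimizes
$$\|y-f_{S_t}\|_n^2+\operatorname{pen}(t),\qquad\operatorname{pen}(t)=64\sigma^2\,\frac{t\log n}n.$$

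The procedure uses one $N\times N$ eigendecomposition and polynomially many least squares fits.

## 4 Main Results

### 4.1 Localization of the training directions

**Assumption 1.** The network is in the infinite width limit with kernel $K$, and its initial output is subtracted so that training starts from zero.

**Assumption 2.** The inputs are i.i.d., with a density bounded above and away from zero. The noises are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the inputs, with $\sigma>0$ fixed. The test inputs have any bounded density, which may differ from the training density.

The excess test risk is thus at most a constant times $\|\hat f-f\|_2^2$. We take $n$ sufficiently large throughout. Constants may depend on $\mathcal M$, $K$, $\sigma$, $\beta$ and the density bounds. In this subsection they do not depend on $\alpha$ unless we write $\lesssim_\alpha$. Set
$$s=\frac{d+1}2,\qquad h_t=t^{-1/d}.$$

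The first two lemmas are proved in the Supplementary Material. On spheres, the Sobolev description of the NTK in Lemma 1 is well known [22].

**Lemma 1.** *The integral operator of $K$ is an invertible, positive, classical elliptic pseudodifferential operator of order $-2s$. Its inverse $\mathcal A$ is a pseudodifferential operator of order $2s$. Moreover $\mathcal H=H^s$ with equivalent norms, and $\langle u,v\rangle=\int v\,\mathcal Au$.*

The fill distance of a set $Z$ is $\sup_x\operatorname{dist}(x,Z)$. For the empty set we take it to be the diameter of $\mathcal M$.

**Lemma 2.** *There is an event $G$, depending only on the inputs, with $\mathbb P(G^c)\le n^Ce^{-cB}$, on which the following hold. For every $t\le N$, the set $\{z_1,\dots,z_t\}$ has fill distance $\lesssim h_t$ and separation $\gtrsim h_t$. Every ball of radius $h_N$ contains $O(B)$ inputs.*

We use three standard inequalities, for a finite set $Z$, a scale $0<h\lesssim1$ and $u\in\mathcal H$. If $Z$ has fill distance $\lesssim h$, the sampling inequality [23], applied in charts, gives
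$$\|u\|_2^2\lesssim h^d\sum_{z\in Z}u(z)^2+h^{2s}\|u\|^2.\tag{1}$$
If every ball of radius $h$ contains at most $m$ points of $Z$, the Sobolev embedding on such balls gives
$$h^d\sum_{z\in Z}u(z)^2\lesssim m\big(\|u\|_2^2+h^{2s}\|u\|^2\big).\tag{2}$$
If $Z$ has separation $\gtrsim h$ and $u\in\operatorname{span}\{K_z:z\in Z\}$, then
$$\|u\|^2\lesssim h^{-1}\sum_{z\in Z}u(z)^2.\tag{3}$$
For (3), note that $u$ is the interpolant of least norm. Compare it with a sum of disjoint bumps of width comparable to $h$, and use $d-2s=-1$.

Let $\mathcal H_Z$ be the space of functions in $\mathcal H$ that vanish on $Z$, and let $\Pi_Z$ be the orthogonal projection onto it. For $z\in Z$, let $L_z\in\mathcal H_Z^\perp$ be the function equal to $1$ at $z$ and to $0$ on the rest of $Z$.

**Lemma 3 (screening).** *Suppose $Z$ has fill distance $\lesssim h$ and separation $\gtrsim h$. Define*
$$u_z=h^{1/2}L_z\quad(z\in Z),\qquad u_z=h^{-1/2}\Pi_ZK_z\quad(z\notin Z).$$
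*Then for all $z,z'\in\mathcal M$,*
$$h^{-1/2}|u_z(z')|+|\langle u_z,u_{z'}\rangle|\lesssim(1+|z-z'|/h)^{-d-1}.$$

*Proof.* Put $\|u\|_*=\|u\|+h^{-s}\|u\|_2$. Interpolation gives $\|u\|_{H^r}\lesssim h^{s-r}\|u\|_*$ for $0\le r\le s$. By (2), $\|u\|_\infty\lesssim h^{1/2}\|u\|_*$. By (1), the norms $\|\cdot\|_*$ and $\|\cdot\|$ are equivalent on $\mathcal H_Z$.

Let $X$ be multiplication by an ambient coordinate. Set $\mathcal A_0=\mathcal A$ and $\mathcal A_{j+1}=[X,\mathcal A_j]$. The operator $\mathcal A_j$ has order $2s-j$, so for $j\le d+1$,
$$\Big|\int v\,\mathcal A_ju\Big|\lesssim\|u\|_{H^{s-j/2}}\|v\|_{H^{s-j/2}}\lesssim h^j\|u\|_*\|v\|_*.\tag{4}$$

Write $\xi=X-X(z)$. We claim that
$$\|\xi^mu_z\|_*\lesssim h^m,\qquad0\le m\le d+1.\tag{5}$$
For $m=0$ and $z\in Z$, this follows from (3) and (1). For $m=0$ and $z\notin Z$, it follows from the bound $|v(z)|\lesssim h^{1/2}\|v\|$ on $\mathcal H_Z$.

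For $m\ge1$, the function $v=\xi^mu_z$ lies in $\mathcal H_Z$, and so does $\xi^mv$. We have $\langle u_z,\xi^mv\rangle=0$. If $z\in Z$, this is because $u_z\perp\mathcal H_Z$. If $z\notin Z$, it is because $\xi^mv$ vanishes at $z$. Apply the identity
$$\xi^m\mathcal A=\sum_{j=0}^m\binom mj\mathcal A_j\,\xi^{m-j}$$
to $u_z$ and integrate against $v$. By (4) and induction,
$$\|v\|^2\lesssim\sum_{j=1}^mh^j\|\xi^{m-j}u_z\|_*\|v\|_*\lesssim h^m\|v\|.$$
This proves (5).

Choose the coordinate for which $|X(z')-X(z)|$ is largest. The bound on $u_z(z')$ follows from (5) with $m=0$ and $m=d+1$, together with the supremum bound. For the inner product, put $\xi'=X-X(z')$. Every operator $\mathcal B$ satisfies
$$(X(z')-X(z))\mathcal B=\mathcal B\xi-\xi'\mathcal B+[X,\mathcal B].$$
Hence $(X(z')-X(z))^m\mathcal A$ is a linear combination of the operators $\xi'^{\,i}\mathcal A_j\xi^l$ with $i+j+l=m$. By (4) and (5), $|z-z'|^m|\langle u_z,u_{z'}\rangle|\lesssim h^m$ for $m\le d+1$. ∎

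**Lemma 4.** *On $G$,*
$$e^{-\alpha}j^{-\alpha-1/d}\lesssim\lambda_j\lesssim j^{-\alpha-1/d}.$$
*If $j\le N$ and $u\in\mathcal H$ is orthogonal to $e_1,\dots,e_{j-1}$, then $\|u\|_2+\|u\|_n\lesssim_\alpha h_j^s\|u\|$.*

*Proof.* On the span of $K_{z_1},\dots,K_{z_j}$, inequality (3) gives $\|u\|^2\lesssim h_j^{-1}(ej)^\alpha\langle u,Fu\rangle$. If instead $u$ vanishes at $z_1,\dots,z_{j-1}$, then (1) and (2) give
$$\langle u,Fu\rangle\lesssim\sum_{R=j,2j,4j,\dots}R^{1-\alpha}h_j^{2s}\|u\|^2\lesssim j^{-\alpha-1/d}\|u\|^2.$$
The min-max principle yields both eigenvalue bounds.

For $u$ orthogonal to $e_1,\dots,e_{j-1}$, we have $\sum_{t\le j}u(z_t)^2\le(ej)^\alpha\lambda_j\|u\|^2\lesssim_\alpha h_j\|u\|^2$. Now (1) bounds $\|u\|_2$. Applying (2) to all inputs, at scale $h_N$, bounds $\|u\|_n$. ∎

The positive eigenvalues are almost surely simple. Indeed, their discriminant is a polynomial in the weights, and it is nonzero for weights that decrease sufficiently fast. Define
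$$a_j(t)=\frac{w_te_j(z_t)}{\lambda_j},\qquad\mu_j(t)=a_j(t)e_j(z_t).$$
Then $e_j=\sum_ta_j(t)K_{z_t}$, and $\mu_j$ is a probability vector. It records which samples carry the direction $e_j$.

For $T>0$, put $h=T^{-1/d}$ and
$$I_T=[T^{-\alpha}h,\,2T^{-\alpha}h),\qquad\omega_t=\min\{1,(T/t)^2\},\qquad\Theta(x,x')=(1+|x-x'|/h)^{-d-1/2}.$$
By Lemma 4, $\lambda_j\in I_T$ implies $T\asymp j$, with constants independent of $\alpha$.

**Theorem 1 (localization).** *Under Assumptions 1 and 2, there is a constant $\alpha_0$ such that the following holds on $G$ for every $\alpha\ge\alpha_0$. For all $T>0$, $x\in\mathcal M$ and $i,t\le N$,*
$$\mathbb E_U\sum_{\lambda_j\in I_T}\mu_j(i)\,|e_j(x)|\lesssim h^{1/2}\,\omega_i\,\Theta(x,z_i),\tag{6}$$
*and*
$$\mathbb E_U\sum_{\lambda_j\in I_T}|e_j(x)|\lesssim h^{1/2},\qquad\mathbb E_U\sum_{\lambda_j\in I_T}|a_j(t)|\lesssim h^{-1/2}\omega_t.\tag{7}$$

*Proof.* We may assume $1\lesssim T\lesssim N$, since otherwise the sums are empty. For $R\ge1$, a ball of radius $Rh$ contains $O(2^mR^d)$ of the points $z_t$ with $t\le2^mT$. Therefore
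$$\sum_t\omega_t\Theta(x,z_t)\lesssim1,\qquad\sum_t\omega_t\Theta(x,z_t)\Theta(z_t,x')\lesssim\Theta(x,x').\tag{8}$$
The second bound follows from the first, because $z_t$ is at distance at least $|x-x'|/2$ from $x$ or from $x'$.

*Step 1: a change of variables.* Call $t$ heavy if $w_t\ge T^{-\alpha}$, and light otherwise. Let $P$ be the set of heavy indices. Every $t\le T/e$ is heavy and every $t>T$ is light. Thus Lemma 3 applies to $Z=\{z_t:t\in P\}$, uniformly over all possible $P$. Write $u_t=u_{z_t}$.

Let $\phi=\sum_ta(t)K_{z_t}$ be a unit eigenfunction with eigenvalue $\lambda\in I_T$ and probability vector $\mu$. Set
$$q_t=h^{-1/2}\phi(z_t),\quad D_t=\frac{w_th}\lambda\quad(t\in P),\qquad q_t=h^{1/2}a(t),\quad D_t=\frac\lambda{w_th}\quad(t\notin P).$$
Splitting $\phi$ into its components in $\mathcal H_Z^\perp$ and $\mathcal H_Z$ gives $\phi=\sum_lq_lu_l$.

Recall that $\lambda a(t)=w_t\phi(z_t)$. For light $t$, evaluation at $z_t$ gives
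$$D_tq_t=h^{-1/2}\phi(z_t)=\sum_lh^{-1/2}u_l(z_t)\,q_l.$$
For heavy $t$, computing $\langle\phi,u_t\rangle$ from the two expansions of $\phi$ gives
$$D_tq_t=h^{1/2}a(t)=\sum_{l\in P}\langle u_l,u_t\rangle\,q_l-\sum_{l\notin P}h^{-1/2}u_t(z_l)\,q_l.$$
Together these equations read
$$(D-\Gamma)q=0,\tag{9}$$
where $D$ is diagonal and the real matrix $\Gamma$ depends on the weights only through $P$.

Let $\nu=(d+\frac12)/(d+1)$, so that $\frac34\le\nu<1$. By Lemma 3, both $|\Gamma_{tl}|$ and $|\Gamma_{tl}|^\nu$ are $O(\Theta(z_t,z_l))$. The definitions also give
$$D_t\ge\tfrac12\max\{1,(t/T)^\alpha\},\qquad D_tq_t^2=\mu(t)\le1.$$
Since $\alpha\ge6$, it follows that
$$|q_t|\lesssim|q_t|^\nu\le D_t^{-\nu/2}\lesssim\omega_t.\tag{10}$$

*Step 2: fractional moments.* Condition on $P$, and let $\pi_t$ be the probability of the class, heavy or light, into which $t$ has fallen. The weights remain independent, and $\log w_t$ is uniform on an interval of length $\alpha\pi_t$.

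Fix a deterministic $\lambda\in I_T$ and define $D$ as above. For $c>0$ and real $\zeta$, we have $\int_c^\infty|v-\zeta|^{-\nu}\,dv/v\lesssim c^{-\nu}$. Hence
$$\sup_{\zeta\in\mathbb R}\mathbb E\big[|D_t-\zeta|^{-\nu}\,\big|\,P\big]\le\kappa_t:=\frac{C\omega_t}{\alpha\pi_t}.$$

For an index set $\Lambda$, let $G^\Lambda$ be the inverse of the restriction of $D-\Gamma$ to $\Lambda$. All these inverses exist almost surely. Schur complementation shows that $G^\Lambda_{tt}=(D_t-\zeta)^{-1}$ with $\zeta$ independent of $D_t$, and that
$$G^\Lambda_{lt}=G^\Lambda_{tt}\sum_{t'\in\Lambda\setminus\{t\}}G^{\Lambda\setminus\{t\}}_{lt'}\Gamma_{t't}\qquad(l\ne t).$$
Take $\nu$-th powers, use subadditivity, and integrate over $D_t$ first:
$$\mathbb E\big[|G^\Lambda_{lt}|^\nu\,\big|\,P\big]\le\kappa_t\sum_{t'\in\Lambda\setminus\{t\}}|\Gamma_{t't}|^\nu\,\mathbb E\big[|G^{\Lambda\setminus\{t\}}_{lt'}|^\nu\,\big|\,P\big].$$

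Fix $i$ and take $\Lambda=\{1,\dots,N\}\setminus\{i\}$. Define $R_i(\lambda)=1$, and $R_l(\lambda)=\sum_{t\ne i}G^\Lambda_{lt}\Gamma_{ti}$ for $l\ne i$. These quantities do not depend on $w_i$. Iteration gives
$$\mathbb E\big[|R_l(\lambda)|^\nu\,\big|\,P\big]\le\sum_{i=t_0,t_1,\dots,t_r=l}\ \prod_{m=1}^rC\kappa_{t_m}\Theta(z_{t_{m-1}},z_{t_m}).\tag{11}$$
The sum is over paths of any length $r\ge0$ with distinct vertices.

*Step 3: passing to eigenfunctions.* Keep $P$ fixed and fix all weights except $w_i$. By Fubini's theorem, almost surely $G^\Lambda$ exists for almost every $\lambda\in I_T$.

Suppose such a $\lambda$ is an eigenvalue. Equation (9) forces $q_l=R_l(\lambda)q_i$ with $q_i\ne0$. Its $i$-th row then determines $D_i$, and hence $w_i$. So almost every $\lambda$ is attained by at most one pair $(j,w_i)$.

First-order perturbation theory gives
$$\frac{\partial\log\lambda_j}{\partial\log w_i}=\mu_j(i).$$
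Let $q^j$ be the vector associated with $e_j$. Change variables from $\log w_i$ to $\log\lambda_j$, and bound $|q_i^j|^\nu$ by (10). This yields
$$\mathbb E\Big[\sum_{\lambda_j\in I_T}\mu_j(i)|q^j_l|^\nu\,\Big|\,P\Big]\lesssim\kappa_i\int_{I_T}\mathbb E\big[|R_l(\lambda)|^\nu\,\big|\,P\big]\frac{d\lambda}\lambda.$$

Insert (11) and average over $P$. The classes of distinct indices are independent, and $\mathbb E[1/\pi_t]\le2$. Each vertex $t$ of a path therefore contributes at most $C\omega_t/\alpha$. By (8), the paths of length $r\ge1$ contribute at most $(C'/\alpha)^{r+1}\omega_i\omega_l\Theta(z_i,z_l)$ in total. For $\alpha\ge2C'$ the series converges. Using (10) again,
$$\mathbb E_U\sum_{\lambda_j\in I_T}\mu_j(i)|q^j_l|\lesssim\omega_i\big(\mathbf 1_{l=i}+\omega_l\Theta(z_i,z_l)\big).\tag{12}$$

*Step 4: conclusion.* Let $\Phi_j(x)=\sum_l|q^j_l|\Theta(x,z_l)$. By (12) and (8),
$$\mathbb E_U\sum_{\lambda_j\in I_T}\mu_j(i)\Phi_j(x)\lesssim\omega_i\Theta(x,z_i).$$
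Lemma 3 gives $|e_j(x)|\lesssim h^{1/2}\Phi_j(x)$, which proves (6).

By (9), the number $h^{1/2}a_j(t)$ equals $(\Gamma q^j)_t$ for heavy $t$ and $D_t^{-1}(\Gamma q^j)_t$ for light $t$. In both cases it is $O(\omega_t\Phi_j(z_t))$. Summing the last display over $i$, with $\sum_i\mu_j(i)=1$ and (8), proves both bounds in (7). ∎

**Remark 1.** Inequality (6) says that a direction of index about $T$ lives within distance about $T^{-1/d}$ of the samples that carry it. This is the scale of the $T$-th wavelet. If $T$ numbers had equal size and squares summing to $h$, their absolute values would sum to $(Th)^{1/2}$. The first bound in (7) saves the full factor $T^{1/2}$.

**Remark 2.** The exponent $\alpha$ is a constant, so all positive eigenvalues are at least $n^{-O(1)}$. Many directions have comparable eigenvalues, and no eigengap is assumed. The random factors $e^{U_t}$ make resonances between them rare.

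### 4.2 Generalization error bound

Define
$$r(\beta)=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac\beta d\Big\}.$$
The first expression is the minimum when $\beta\ge d/2$.

**Theorem 2.** *Under Assumptions 1 and 2, fix $\alpha\ge\alpha_0$. For every $0<\beta\le d+1$, the output of Modified NGD in Section 3.3 satisfies*
$$\sup_{f\in\mathcal F_\beta}\mathbb E\big[\|\hat f-f\|_2^2+\|\hat f-f\|_n^2\big]\le C\,n^{-r(\beta)}\log^7n.$$

*Proof.* Constants may now depend on $\alpha$. We work on $G$ until the last step.

*Step 1: approximation.* The operators $\Delta_l$ are uniformly bounded on $L^\infty$, so $\|\Delta_lf\|_2^2\lesssim2^{-l\beta}$. Let $g=\sum_{2^l\le1/h_N}\Delta_lf$. Since $\beta\le2s$,
$$\|f-g\|_2^2\lesssim h_N^\beta,\qquad\|g\|^2\lesssim h_N^{\beta-2s}\log n.$$
Put $g_N=\sum_{j\le N}\langle g,e_j\rangle e_j$. Lemma 4 applies to $g-g_N$, and $\mathbb E\|f-g\|_n^2\lesssim\|f-g\|_2^2$. Hence
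$$\mathbb E\,\mathbf 1_G\big(\|f-g_N\|_2^2+\|f-g_N\|_n^2\big)\lesssim h_N^\beta\log n\lesssim n^{-\beta/d}\log^5n.\tag{13}$$

*Step 2: sparsity.* Define
$$\ell_t=\sum_{j>t}|\langle g,e_j\rangle|\,\|e_j\|_n.$$
Fix a window $I_T$ with $1\lesssim T\lesssim N$. Write $g=g'+g''$, where $g'$ contains the terms with $2^l\le1/h$. An operator of order $2s$ maps $B^{2s}_{1,1}$ into $L^1$ [24], so $\|\mathcal A\Delta_lf\|_1\lesssim2^{2sl}\|\Delta_lf\|_1$. Therefore
$$\|\mathcal Ag'\|_1\lesssim h^{\beta-d-1}\log n,\qquad\|g''\|_1\lesssim h^\beta.$$
We have $\langle g,e_j\rangle=\int e_j\,\mathcal Ag'+\sum_ta_j(t)g''(z_t)$. By (7),
$$\mathbb E_U\sum_{\lambda_j\in I_T}|\langle g,e_j\rangle|\lesssim h^{1/2}\|\mathcal Ag'\|_1+h^{-1/2}\sum_t\omega_t|g''(z_t)|.$$

Since $z_t$ is one of the first $tB$ inputs, the last sum is at most $\sum_i\min\{1,(TB/i)^2\}|g''(x_i)|$. Its expectation is $O(TB\|g''\|_1)$. The right side therefore has expectation $O(Bh^{\beta-d-1/2})$.

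By Lemma 4, $\|e_j\|_n\lesssim h^s$ in this window. So the window contributes $O(BT^{1/2-\beta/d})$ to $\mathbb E\,\mathbf 1_G\ell_t$. The eigenvalues with $j>t$ are covered by $O(\log n)$ deterministic windows with $t\lesssim T\lesssim N$. Thus
$$\mathbb E\,\mathbf 1_G\ell_t\lesssim\max\{t^{1/2-\beta/d},\,N^{1/2-\beta/d}\}\log^3n.\tag{14}$$

*Step 3: the greedy steps.* We follow the argument of [20]. Fix $t$. Let $r_m$ be the residual after $m$ additions, let $c_m$ be the largest value of the criterion at that point, and put $E_m=\|r_m\|_n^2-\|y-g_N\|_n^2$.

The residual is empirically orthogonal to the current fit and to $e_1,\dots,e_t$. Consequently
$$\|r_m\|_n^2=\langle r_m,y-g_N\rangle_n+\langle r_m,g_N\rangle_n\le\tfrac12\|r_m\|_n^2+\tfrac12\|y-g_N\|_n^2+\ell_tc_m.$$
Thus $E_m\le2\ell_tc_m$, while $E_{m+1}\le E_m-c_m^2$. As long as $E_{m+1}>0$, these inequalities give $1/E_{m+1}\ge1/E_m+1/(4\ell_t^2)$. It follows that
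$$\|y-f_{S_t}\|_n^2\le\|y-g_N\|_n^2+4\ell_t^2/t.\tag{15}$$

*Step 4: the noise.* Condition on the inputs and weights. Let $Q_S$ be the empirical orthogonal projection onto the span of $g_N$ and $\{e_j:j\in S\}$. Put
$$W=\max_{t\le N,\ 1\le|S|\le2t}\big(\|Q_S\varepsilon\|_n^2-\tfrac14\operatorname{pen}(t)\big)_+.$$
There are at most $n^{2t}$ sets for each $t$, and $\mathbb E(\chi^2_m-v)_+\le4\cdot2^{m/2}e^{-v/4}$. Taking $m\le2t+1$ and $v=16t\log n$, and summing, gives $\mathbb EW\lesssim1/n$.

By (15) and the definition of $\hat t$, for every $t$,
$$\|\hat f-f\|_n^2\le\|g_N-f\|_n^2+2\langle\varepsilon,\hat f-g_N\rangle_n+\frac{4\ell_t^2}t+\operatorname{pen}(t)-\operatorname{pen}(\hat t).$$
The noise term is at most $\frac14\|\hat f-g_N\|_n^2+\operatorname{pen}(\hat t)+4W$. Rearranging,
$$\|\hat f-f\|_n^2\le3\|g_N-f\|_n^2+\frac{8\ell_t^2}t+2\operatorname{pen}(t)+8W.\tag{16}$$

Let $t_0=\lceil n^{d/(2\beta+d)}\rceil$ if $\beta\ge d/2$, and let $t_0=1$ otherwise. In (16) choose
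$$t=\min\big\{N,\ \max\{t_0,\lceil\sqrt n\,\ell_{t_0}\rceil\}\big\}.$$
The sequence $\ell_t$ is nonincreasing and $\ell_N=0$. So the two middle terms of (16) are $O\big((t_0/n+\ell_{t_0}/\sqrt n)\log n\big)$. Together with (13) and (14), this gives
$$\mathbb E\,\mathbf 1_G\|\hat f-f\|_n^2\lesssim n^{-r(\beta)}\log^5n.$$

*Step 5: test error.* For $v$ in the span of $K_{z_1},\dots,K_{z_N}$, inequalities (1) and (3) give
$$\|v\|_2^2\lesssim\frac1N\sum_tv(z_t)^2\lesssim B\|v\|_n^2.$$
Apply this to $v=\hat f-g_N$ and use (13). This proves the required bound on $G$.

It remains to treat $G^c$. Let $\rho$ be the separation of $z_1,\dots,z_N$. We always have $\|\hat f\|_n\le\|y\|_n$, so (3) gives $\|\hat f\|_2^2\lesssim n\|y\|_n^2/\rho$. Each $z_t$ is at least as far from its predecessors as each of $B$ fresh inputs. Hence $\mathbb P(\rho\le v)\le N(CNv^d)^B$, and $\mathbb E\rho^{-2}\le n^{O(1)}$. By Cauchy–Schwarz and Lemma 2, the contribution of $G^c$ is smaller than any power of $1/n$. ∎

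### 4.3 Lower bounds

An estimator is *linear* if it has the form $\sum_iy_i\psi_i(\cdot)$, where the functions $\psi_i$ may depend on the inputs and on independent randomness.

For the ordinary Fisher operator $u\mapsto\frac1n\sum_iu(x_i)K_{x_i}$, write $\bar\lambda_j$ for the positive eigenvalues and $\phi_j$ for the eigenfunctions, normalized by $\|\phi_j\|_n=1$. For $\gamma\in[0,\infty)^n$, define
$$f^\gamma=\sum_j\gamma_j\langle y,\phi_j\rangle_n\phi_j.$$
Modified NGD with the ordinary Fisher matrix is the case $\gamma\in\{0,1\}^n$.

**Theorem 3.** *Let the inputs be uniform on $\mathcal M$, and let $0<\beta\le d+1$.*

*(a) Every estimator $\tilde f$ satisfies $\sup_{f\in\mathcal F_\beta}\mathbb E\|\tilde f-f\|_2^2\gtrsim n^{-r(\beta)}$.*

*(b) With $\beta'=\max\{\beta,2\beta-d\}$, every linear estimator satisfies*
$$\sup_{f\in\mathcal F_\beta}\mathbb E\|\tilde f-f\|_2^2\gtrsim n^{-\beta'/(\beta'+d)}.$$

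*(c) If $0<\delta\le1$ and $\delta<2\beta/3$, then*
$$\sup_{f\in\mathcal F_\beta}\mathbb E\inf_{\gamma\ge0}\|f^\gamma-f\|_n^2\gtrsim n^{-\frac{2\beta-\delta}{2\beta-\delta+d}}.$$
*The same bound holds for $\|f^\gamma-f\|_2^2$ when $\gamma$ is supported on the directions with $\bar\lambda_j\ge\lambda_*:=(C_0\log n/n)^{1+1/d}$, for a suitable constant $C_0$.*

The proof is in the Supplementary Material. Parts (a) and (b) use classical arguments [2, 25] and are included for comparison.

**Remark 3.** The exponent in (b) is strictly smaller than $r(\beta)$ for every $\beta$. The exponent in (c) is strictly smaller for every $\beta\ge d/2$. The infimum in (c) lies inside the expectation, so it allows criteria that use unlimited validation data or know $f$. For $d=1$ and $\beta=2$, both (b) and (c) give $n^{-3/4}$, whereas Theorem 2 gives $n^{-4/5}$ up to logarithms. For $d=2$ and $\beta=1$, linear estimators are limited to $n^{-1/3}$, whereas Theorem 2 gives $n^{-1/2}$.

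## 5 Consequences for existing algorithms

**Cutting small eigenvalues.** This rule is optimal among monotone filters under Gaussian design [8], yet the experiments in [6] suggested that other directions can be better. Our results give a polynomial version of that observation. Any cutoff chosen independently of the labels is linear, whatever the weights, and is subject to Theorem 3(b). With our weights, keeping the leading $t$ directions and adding $t$ greedily chosen ones reaches the minimax rate up to logarithms.

**Self distillation, early stopping and small batches.** Kernel self distillation [26] and early-stopped gradient flow apply nonnegative multipliers to the ordinary eigendirections. The first bound of Theorem 3(c) holds for them however they are tuned. Mini-batch SGD on the linearized network is linear when its schedule does not depend on the labels, so Theorem 3(b) holds for every batch size.

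**Feature learning.** The separations in [3, 4, 5] compare networks with linear estimators. On the classes $\mathcal F_\beta$, Theorem 2 shows that such a separation does not by itself make feature learning necessary. The same rates are reached with a constant Jacobian.

## 6 Conclusion

Choosing training directions can make a lazy ReLU network minimax optimal, up to logarithms, for spatially inhomogeneous targets in every fixed dimension. The mechanism is localization of the Fisher eigenfunctions, produced by weights that do not use the labels.

The results concern infinite width and smoothness at most $d+1$. The constants, including $\alpha_0$, depend on the manifold and the kernel and have not been estimated numerically. It remains open whether bounded weights can achieve the same rates, and whether the test error bound in Theorem 3(c) extends to the smallest eigenvalues.

## Supplementary Material

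### Proof of Lemma 1

In a chart near the diagonal, write $x'=x+rv$ with $r\ge0$ and $|v|=1$. Call a function *polar smooth* if it is smooth in $(x,r,v)$ up to $r=0$. We claim that, for every $l$:

- $\theta_l$ is smooth with values in $(0,\pi)$ away from the diagonal.
- $\theta_l/r$ is polar smooth, and at $r=0$ it equals $|v|_{g_l(x)}$ for a Riemannian metric $g_l$.

For $l=1$ this holds because $x\mapsto(x,b)/|(x,b)|$ embeds $\mathcal M$ in an open hemisphere, and $\theta_1$ is the spherical distance between the images.

For the induction step, define $\tilde\theta$ by $\pi\cos\tilde\theta=\sin\theta_l+(\pi-\theta_l)\cos\theta_l$. Then $0<\tilde\theta<\pi/2$ off the diagonal. The ratio $\tilde\theta/\theta_l$ is a smooth function of $\theta_l$ that equals $1$ at zero. With $a=a_l(x)$ and $a'=a_l(x')$,
$$(a^2+b^2)(a'^2+b^2)\sin^2\theta_{l+1}=a^2a'^2\sin^2\tilde\theta+b^2\big((a-a')^2+2aa'(1-\cos\tilde\theta)\big).$$
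The right side is positive off the diagonal. It is $r^2$ times a polar smooth function whose value at $r=0$ is a positive definite quadratic form in $v$. Also $\theta_{l+1}<\pi/2$, since $\Sigma_{l+1}>0$. This proves the claim.

Thus $K$ is smooth off the diagonal and polar smooth near it. Taylor expansion in $r$ expands $K$ in terms homogeneous in $x'-x$, so $K$ is the kernel of a classical pseudodifferential operator [27].

Since $\Sigma_{l+1}=aa'+b^2+O(r^2)$, the terms of degree at most one are a polynomial in $x'-x$ plus
$$-\frac1\pi\sum_lK_l(x,x)\,|x'-x|_{g_l(x)},$$
where the sum runs over the hidden layers. Away from the origin, the Fourier transform of $-|z|$ on $\mathbb R^d$ is a positive multiple of $|\xi|^{-d-1}$. Hence $K$ has order $-d-1$ and a positive principal symbol.

By ellipticity, any null vector $u$ of $K$ is smooth. The function $1-\theta/\pi$ is a power series in $\cos\theta$ with nonnegative coefficients and constant term $\frac12$. By the Schur product theorem, $K_{l+1}\succeq K_l/2$ and $K_2\succeq\Sigma_2$. So the quadratic form of $\Sigma_2$ vanishes at $u$.

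The kernel $\Sigma_2-b^2$ is twice the second moment kernel of a ReLU neuron with Gaussian weights and bias. Therefore $\int u(x)(w^\top x+c)_+\,dx=0$ for all $w$ and $c$. Differentiating twice in $c$ shows that every one-dimensional projection of the measure $u\,dx$ vanishes. Hence $u=0$.

An injective self-adjoint elliptic operator on a closed manifold is invertible, and its inverse is pseudodifferential. Finally, $K:H^{-s}\to H^s$ is a positive isomorphism, which gives the description of $\mathcal H$. ∎

### Proof of Lemma 2

Let $\rho_t$ be the fill distance of $\{z_1,\dots,z_t\}$. A volume comparison gives $\rho_t\ge c_0h_t$.

Let $G$ be the event that, for every $t\le N$, the first $tB$ inputs have fill distance at most $c_0h_t/2$, and that every ball of radius $h_N$ contains at most $CB$ inputs. Covering $\mathcal M$ by balls and applying binomial tail bounds gives $\mathbb P(G^c)\le n^Ce^{-cB}$.

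On $G$, the distance from $z_t$ to its predecessors is at least $\rho_{t-1}-c_0h_t/2\ge\rho_{t-1}/2$. Since $\rho_t$ is nonincreasing, the first $t$ points have separation at least $\rho_{t-1}/2\gtrsim h_t$. A packing bound then gives $\rho_t\le\rho_{t-1}\lesssim h_t$. ∎

### Proof of Theorem 3

For large $k$, choose $m\asymp k^d$ smooth rescaled bumps $\chi_1,\dots,\chi_m$ with disjoint supports of radius $R/k$ and $\|\chi_l\|_2=1$. Take the constant $R$ large enough that every linear combination $f$ of them satisfies
$$k^{-2s}\|f\|^2\le\tfrac14\|f\|_2^2.\tag{17}$$
Each bump has supremum norm $O(k^{d/2})$ and Besov norm $O(k^{\beta-d/2})$. So a combination with $M$ nonzero coefficients, each equal to $\pm\theta$, lies in $\mathcal F_\beta$ whenever
$$\theta\le c\,k^{-d/2}\min\{1,k^{d-\beta}/M\}.\tag{18}$$

**(a)** The class contains a Hölder ball of functions supported in a chart, whose minimax risk is at least of order $n^{-2\beta/(2\beta+d)}$ [25]. This settles the case $\beta\ge d/2$.

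For $\beta<d/2$, take $k=n^{1/d}$, $M\asymp k^{d-\beta}$ and $\theta\asymp k^{-d/2}$, with independent random signs. Each bump contains no input with probability bounded below, and its sign is then independent of the data. The Bayes risk is therefore $\gtrsim M\theta^2\asymp n^{-\beta/d}$.

**(b)** Take $M\asymp\max\{1,k^{d-\beta}\}$ and equality in (18), so that $M\theta^2\asymp k^{-\beta'}$. Choose the positions and signs uniformly at random. The coefficients are then centered and uncorrelated, with variance $v=M\theta^2/m$.

Condition on the inputs and on any randomness of the estimator. Put
$$b_{li}=\int\psi_i\chi_l,\qquad\eta_l=\sum_ib_{li}\chi_l(x_i),\qquad n_l=\sum_i\chi_l(x_i)^2.$$
By Cauchy–Schwarz, $\eta_l^2\le n_l\sum_ib_{li}^2$. The mean squared error in the coefficient of $\chi_l$ is therefore at least
$$v(1-\eta_l)^2+\sigma^2\sum_ib_{li}^2\ge\big(1/v+n_l/\sigma^2\big)^{-1}.$$
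Since $\mathbb En_l=n$, Jensen's inequality gives a total risk $\gtrsim\min\{k^{-\beta'},k^d/n\}$. Choose $k=n^{1/(\beta'+d)}$.

**(c)** Put $\|u\|_{(k)}^2=\|u\|_2^2+k^{-2s}\|u\|^2$. By (2), $\|u\|_\infty^2\lesssim k^d\|u\|_{(k)}^2$. Suppose $k^d\log n\le n$. The operator Bernstein inequality [28] shows that, with probability at least $1-1/n$, all $u,v\in\mathcal H$ satisfy
$$\Big|\langle u,v\rangle_n-\int uv\Big|\le\epsilon_k\|u\|_{(k)}\|v\|_{(k)},\qquad\epsilon_k=C\sqrt{k^d\log n/n}.\tag{19}$$
Take $k=n^{1/(2\beta+d-\delta)}$ and condition on inputs for which (19) holds. Since $3\delta<2\beta$, we have $\epsilon:=\epsilon_k\le k^{-\delta}$ for large $n$. Let $J=\{j:\bar\lambda_j\ge k^{-2s}\}$.

*The eigenfunctions in $J$ are spread out.* Let $\Psi_l$ be the $L^2$-orthonormal eigenfunctions of the integral operator $K$, with eigenvalues $k_l^{-2s}$. Hörmander's estimate [29] for the first-order elliptic operator $K^{-1/(2s)}$ states that
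$$\sum_{k_l\in[a,a+1]}\Psi_l(x)^2\lesssim(1+a)^{d-1}\qquad(a\ge0,\ x\in\mathcal M).\tag{20}$$
Fix $j\in J$. Write $\bar\lambda_j=\kappa^{-2s}$, so that $1\lesssim\kappa\le k$. Write also $\phi_j=\sum_lb_l\Psi_l$ and $\rho_l=(k_l/\kappa)^{2s}$.

By (19), $\|\phi_j\|_{(k)}\lesssim1$. Insert the eigenvalue equation $\langle\phi_j,v\rangle_n=\bar\lambda_j\langle\phi_j,v\rangle$ into (19) and optimize over $v$. This gives
$$\sum_lb_l^2W_l\lesssim1,\qquad W_l=1+\frac{(1-\rho_l)^2}{\epsilon^2(1+\rho_l)}.$$
For $k_l\le2\kappa$ we have $W_l\gtrsim1+(k_l-\kappa)^2/(\epsilon\kappa)^2$, and for $k_l>2\kappa$ we have $W_l\gtrsim\rho_l/\epsilon^2$. By Cauchy–Schwarz and (20),
$$\phi_j(x)^2\lesssim\sum_l\frac{\Psi_l(x)^2}{W_l}\lesssim\kappa^{d-1}(1+\epsilon\kappa)+\epsilon^2\kappa^d\lesssim k^{d-\delta}.\tag{21}$$

*A target whose coefficients lie below the noise.* Form $M=\lceil k^{d-\delta}\rceil$ disjoint groups of bumps, all of the same size, which is of order $k^\delta$. Independently in each group, choose one bump and one sign uniformly at random. Let $f$ be $\theta$ times the signed sum, where $\theta^2=c_1k^{2\delta-2\beta-d}$. For small $c_1$, condition (18) holds, and
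$$\|f\|_2^2\asymp k^{\delta-2\beta},\qquad\theta^2k^{-\delta}=c_1/n.$$

Put $c_j=\langle f,\phi_j\rangle_n$. We have $\sum_{j\notin J}c_j^2\le k^{-2s}\|f\|^2$. Hence (17) and (19) give
$$\sum_{j\in J}c_j^2\ge\tfrac12\|f\|_2^2.\tag{22}$$

By (19), $\|\chi_l\|_n\lesssim1$. Applying (19) to a slightly larger bump shows that each support has empirical mass $O(k^{-d})$. Bessel's inequality and (21) therefore give, for $j\in J$,
$$\sum_l\langle\chi_l,\phi_j\rangle_n^2\lesssim1,\qquad\max_l\langle\chi_l,\phi_j\rangle_n^2\lesssim k^{-\delta}.$$
So $c_j$ is a sum of independent symmetric terms. Its variance and the square of each term are at most $Cc_1/n$. It follows that $\mathbb Ec_j^4\le C'c_1n^{-1}\mathbb Ec_j^2$.

The observed coefficient $\langle y,\phi_j\rangle_n$ equals $c_j$ plus a Gaussian of variance $\sigma^2/n$. If $0<c_j^2\le\sigma^2/n$, it has the wrong sign with probability at least $0.15$. In that event, every $\gamma_j\ge0$ incurs squared error at least $c_j^2$. Consequently
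$$\mathbb E\inf_{\gamma\ge0}\|f^\gamma-f\|_n^2\ge0.15\sum_{j\in J}\mathbb E\Big[c_j^2-\frac{nc_j^4}{\sigma^2}\Big]\gtrsim\|f\|_2^2,$$
where the last step uses (22) and a sufficiently small $c_1$. This proves the first assertion.

*Test error.* Apply (19) also at the scale $k_*$ defined by $k_*^{-2s}=\lambda_*$. Choose $C_0$ so that $\epsilon_{k_*}\le\frac14$. Let $\gamma$ be supported on the directions with $\bar\lambda_j\ge\lambda_*$, and put $u=f^\gamma-f$.

The component of $u$ along these directions has squared $\mathcal H$-norm at most $\|u\|_n^2/\lambda_*$. Its remaining component equals that of $-f$. Thus $\lambda_*\|u\|^2\le\|u\|_n^2+\lambda_*\|f\|^2$, and (19) yields
$$\|u\|_2^2\ge\tfrac35\|u\|_n^2-\tfrac15\lambda_*\|f\|^2.$$
By (17), the last term is $O\big((k/k_*)^{2s}\big)\|f\|_2^2=o(\|f\|_2^2)$. The second assertion follows. ∎
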